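# Rate-optimal inference for autoregressive models under heavy tails and heteroscedasticity of unknown form

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best rate for estimating an autoregression depends on its roots, its tails and the way its volatility reacts to large shocks. This paper shows that none of these needs to be known. We first construct a least absolute deviations estimator (LADE) whose weights come from local fits to a fixed number of observations. Whenever an oracle who observes the volatility has a rate of convergence, this estimator has the same rate, with no logarithmic loss. It needs no moment, stationarity, mixing or smoothness condition, only a nonzero last autoregressive coefficient and two restrictions on abrupt volatility movements. Second, we give a confidence set that is valid at every sample size under a conditional median restriction alone, and that shrinks at the oracle rate when information is spread over the sample. Third, we show that every estimator can lose a power of $n$ if the last coefficient may vanish or if upward volatility jumps are unrestricted.

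## 1. Introduction

We study the autoregressive (AR) model of order $p\ge1$,
$$y_t=\mu_0+\phi_{10}y_{t-1}+\cdots+\phi_{p0}y_{t-p}+\varepsilon_t,\tag{1.1}$$
with errors
$$\varepsilon_t=\sigma_t\eta_t,\qquad t=1,\dots,n.\tag{1.2}$$
The innovation $\eta_t$ has conditional median zero. The volatility $\sigma_t>0$ is unobserved and may depend on time, on past shocks and on latent variables. Write $Y_{t-1}=(1,y_{t-1},\dots,y_{t-p})'$ and $\theta_0=(\mu_0,\phi_{10},\dots,\phi_{p0})'$. The precision available to an oracle who observes the volatility is described by $I_n$, where
$$I_m=\sum_{t=1}^m\frac{Y_{t-1}Y_{t-1}'}{\sigma_t^2}.\tag{1.3}$$

Carroll (1982) and Robinson (1987) showed that, in regression with finite variance, heteroscedasticity of unknown form can be handled as well as if it were known. For autoregressions with a time-varying scale $g(t/n)$, Xu and Phillips (2008) obtained such a result for least squares, and Zhu (2019) for the LADE. In these works the rate is $\sqrt n$ and the weights affect only the constant.

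With infinite variance, the weights determine the rate. For independent errors with tail index $\alpha<2$, the usual LADE converges at roughly $n^{1/\alpha}$ (Davis, Knight and Liu, 1992), and faster at a unit root (Knight, 1989). Under heavy-tailed GARCH errors it can be slower than $\sqrt n$ (Zhu and Ling, 2015). The self-weighted LADE has rate $\sqrt n$ for both kinds of error, so it gives up the gain from heavy tails (Ling, 2005; Pan, Wang and Yao, 2007; Zhu and Ling, 2015). Tail trimming recovers part of that gain for independent errors (Hill, 2013).

Zhu (2019, Section 2) observed that self-weighting is therefore not always an improvement, and left the nonstationary infinite variance case open. She, Dai and Ling (2025) have since obtained $\sqrt n$ inference by self-weighting under time-varying heavy-tailed noise. We know of no procedure that finds the best rate without being told which regime holds.

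This paper gives one. Our estimator $\widehat\theta_n$ divides the $t$-th absolute residual by the error of the best AR fit to the preceding $4p+6$ dates. We prove that
$$(\widehat\theta_n-\theta_0)'I_n(\widehat\theta_n-\theta_0)=O_p(1)\tag{1.4}$$
whenever $I_n$ has a deterministic order of magnitude. The same estimator attains $\sqrt n$, $n^{1/\alpha}$, $n^{1/2+1/\alpha}$ or an exponential rate, whichever is optimal. We then construct finite-sample confidence sets and identify two situations in which adaptation is impossible.

The reason for (1.4) is that an autoregression replicates its informative observations. If $\phi_{p0}\ne0$, a large regressor stays large for several dates. If the volatility is unlikely to explode, the noise over these dates is not much larger than at the first. One can therefore spend a few dates measuring the noise and use the next for estimation. No consistent estimate of $\sigma_t$ is needed.

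Weights computed from a few replicates are classical in designed regression experiments; see Carroll and Cline (1988). Without replication, unknown variances can worsen the rate even for a mean. See Chierichetti et al. (2014) and Liang and Yuan (2020), and, for recent work, Han, Shetty and Shkrob (2026) and Compton and Schramm (2026). Our impossibility examples borrow from that literature the device of hiding a few precise observations among many imprecise ones.

Section 2 defines the estimator and states the main theorem. Section 3 gives the confidence set. Section 4 treats optimality and the limits of adaptation, and Section 5 concludes. All proofs are in the two appendices.

We write $\|\cdot\|$ for the Euclidean or operator norm, $1\{\cdot\}$ for an indicator, and $d$ for the dimension of $\theta_0$. The positive constants $c$ and $C$ may change from line to line and do not depend on $n$. For a vector $x$, we write $x^{[\delta]}=x/\max(1,\|x\|/\delta)$ for $x$ clipped at length $\delta$.

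## 2. The locally weighted LADE

We observe $Y_0,y_1,\dots,y_n$. Let $\varepsilon_t(\theta)=y_t-\theta'Y_{t-1}$. Fix $R\ge1$ and an integer $k\ge4p+6$, and put
$$\Theta=\Big\{(\mu,\phi_1,\dots,\phi_p)':\ \sum_{i=1}^p|\phi_i|\le R\Big\}.$$
The choice $R=2^p$ includes every model without explosive roots. Define
$$\widehat w_t=\min_{\theta\in\Theta}\sum_{s=t-k}^{t-1}|\varepsilon_s(\theta)|,\qquad 
\widehat\theta_n\in\arg\min_{\theta\in\mathbb R^d}\sum_{t=k+1}^n\frac{|\varepsilon_t(\theta)|}{\widehat w_t}.\tag{2.1}$$
Both minimizations are linear programs. For a model without intercept, delete the first coordinate of $Y_t$ and $\theta$ throughout.

Let $\{\mathcal F_t\}$ be a filtration such that $Y_t$ and $\sigma_{t+1}$ are $\mathcal F_t$-measurable. It may contain latent variables. Write $P_t$ and $E_t$ for conditioning on $\mathcal F_t$. The whole model, including $\theta_0$, may vary with $n$. The following assumptions involve a constant $L\ge1$ and a function $\omega(x)$ that tends to $0$ as $x\to\infty$. Neither depends on $t$ or $n$, and neither has to be known.

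**Assumption 2.1.** $\theta_0\in\Theta$ and $|\phi_{p0}|\ge1/L$.

**Assumption 2.2.** Given $\mathcal F_{t-1}$, $\eta_t$ has a density $f_t$ with median zero. It satisfies $f_t(x)\le L/(1+|x|)$ for all $x$, $f_t(x)\ge1/L$ for $|x|\le1/L$, and $P_{t-1}(|\eta_t|>x)\le\omega(x)$.

**Assumption 2.3.** $P_{t-1}(\sigma_{t+1}>x\sigma_t)\le\omega(x)$.

**Assumption 2.4.** One of the following holds for all $t$.

(i) $\sigma_{t+1}\ge\sigma_t/L$.

(ii) For $j=1,2$, there is an $\mathcal F_{t-1}$-measurable $b_{t,j}>0$ such that $\sigma_{t+j}\ge b_{t,j}$ always, and
$$\sigma_{t+j}\le L\Big(b_{t,j}+\sum_{i=0}^{j-1}|\varepsilon_{t+i}|\Big)\quad\text{whenever }\max_{0\le i<j}|\eta_{t+i}|\le1.$$

**Assumption 2.5.** There are nonrandom invertible matrices $B_n$ such that $B_n'I_nB_n=O_p(1)$ and $(B_n'I_{n-k}B_n)^{-1}=O_p(1)$.

Assumption 2.1 says that the order is not overstated. It allows unit and explosive roots. Assumption 2.2 holds for i.i.d. innovations with any bounded unimodal density that has median zero and is positive near zero. Assumption 2.5 says that the oracle has a rate, which may differ across directions. The estimator does not use $B_n$.

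Assumptions 2.3 and 2.4 concern only the next two dates. They hold in each of the following cases.

* The volatility lies between two positive constants and is otherwise arbitrary.
* The volatility is of ARCH($\infty$) type, $\sigma_t^\kappa=\psi_0+\sum_{i\ge1}\psi_i|\varepsilon_{t-i}|^\kappa<\infty$, with $\kappa,\psi_0>0$ and $0\le\psi_{i+1}\le C\psi_i$. Here $\sigma_{t+1}^\kappa\le C(1+|\eta_t|^\kappa)\sigma_t^\kappa$, and $b_{t,j}$ is obtained by setting $\varepsilon_t=\varepsilon_{t+1}=0$. This includes ARCH with positive coefficients, GARCH(1,1), and hyperbolically decaying coefficients.
* The volatility follows the EGARCH recursion $\log\sigma_{t+1}=\psi_0+\beta\log\sigma_t+H(\eta_t)$ from a fixed start, with $0\le\beta<1$ and $H\ge0$ locally bounded.

Both assumptions are preserved when the errors are multiplied by a deterministic $g_t$ with $g_{t+1}/g_t$ bounded away from $0$ and $\infty$. This covers the factor $g(t/n)$ of Zhu (2019), as well as polynomial and exponential trends.

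**Theorem 2.1.** *Under Assumptions 2.1–2.5,*
$$B_n^{-1}(\widehat\theta_n-\theta_0)=O_p(1).$$
*Equivalently, (1.4) holds.*

*Remark 1.* Because the model may change with $n$, the theorem applies along any sequence of parameters and volatility mechanisms that satisfies the assumptions. This includes sequences local to a unit root.

We next identify $B_n$ in several cases. Call $\eta_t$ *heavy-tailed* if $P(|\eta_t|>x)$ is regularly varying with index $-\alpha$, where $0<\alpha<2$. In that case choose $a_n$ with $nP(|\eta_t|>a_n)\to1$, so that $a_n=n^{1/\alpha+o(1)}$. Let $g$ be a function on $[0,1]$ that lies between two positive constants and has finitely many discontinuities.

**Corollary 2.1.** *Let Assumptions 2.1–2.4 hold. Suppose that $\theta_0$ and $Y_0$ are fixed, and that $\eta_t$ is independent of $\mathcal F_{t-1}$ with a fixed law. Then Assumption 2.5, and hence Theorem 2.1, holds in the following cases.*

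*(i) If $\sigma_t\ge c$, the family $\{\sigma_t\}$ is tight, and $E\|Y_{t-1}/\sigma_t\|^2\le C$, then $B_n=n^{-1/2}\mathrm{Id}$.*

*(ii) If $1-\sum_i\phi_{i0}z^i\ne0$ for $|z|\le1$, $c\le\sigma_t\le C$, and $\eta_t$ is heavy-tailed, then $B_n=\mathrm{diag}(n^{-1/2},a_n^{-1},\dots,a_n^{-1})$.*

*(iii) In the AR(1) model without intercept, if $\phi_{10}=1$, $\sigma_t=g(t/n)$, and $\eta_t$ is symmetric and heavy-tailed, then $B_n=(\sqrt n\,a_n)^{-1}$.*

*(iv) In the same model, if $|\phi_{10}|>1$, $\sigma_t=g(t/n)$ and $E\log(1+|\eta_t|)<\infty$, then $B_n=|\phi_{10}|^{-n}$.*

*Remark 2.* Case (i) does not require a finite error variance. Suppose $\varepsilon_t$ is $g(t/n)$ times a stationary GARCH(1,1) process with positive coefficients. If the coefficient on the lagged variance exceeds the squared modulus of every inverse AR root, then $Y_{t-1}/\sigma_t$ is bounded, whatever the tails. Thus (i) and (ii) cover both of the regimes contrasted by Zhu (2019), with a time-varying scale in each.

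## 3. Finite-sample confidence sets

In cases such as Corollary 2.1(ii), a few observations carry most of the information, and a normal approximation is not appropriate. We instead invert sign tests, as in Coudin and Dufour (2009). The critical values come from the method of mixtures (de la Peña, Klass and Lai, 2004; Abbasi-Yadkori, Pál and Szepesvári, 2011).

Let $m=\lfloor n/2\rfloor$ and $M_0=\sum_{k<t\le m}Y_{t-1}Y_{t-1}'/\widehat w_t^2$. Terms with a zero denominator are omitted, here and below. For $j\ge1$ and $t>m$, define
$$w_{jt}=\max\big\{\widehat w_t,\ 2^j(Y_{t-1}'M_0^{-1}Y_{t-1})^{1/2}\big\},\qquad V_j=4^{-j}M_0,$$
$$S_j(\theta)=\sum_{t>m}\frac{Y_{t-1}\,\mathrm{sgn}\,\varepsilon_t(\theta)}{w_{jt}},\qquad M_j=\sum_{t>m}\frac{Y_{t-1}Y_{t-1}'}{w_{jt}^2}.$$
For $\gamma\in(0,1)$, let $\mathcal C_n$ be the set of $\theta\in\mathbb R^d$ such that, for all $j\ge1$,
$$S_j(\theta)'(V_j+M_j)^{-1}S_j(\theta)\le\log\det(\mathrm{Id}+V_j^{-1}M_j)+2\log\frac{j(j+1)}\gamma.\tag{3.1}$$
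Set $\mathcal C_n=\mathbb R^d$ if $M_0$ is singular. As $j$ grows, $w_{jt}$ passes from the local weight to a self-weight. The statistic and the determinant then stop changing, so only finitely many $j$ matter.

Coverage will need no further condition. The bound on the size of $\mathcal C_n$ needs information in both halves of the sample, carried by enough observations for signs to reveal it. Let $z_t=B_n'Y_{t-1}/\sigma_t$ and $J_n(\delta)=\sum_{m<t\le n-k}z_t^{[\delta]}z_t^{[\delta]\prime}$.

**Assumption 3.1.** $(B_n'I_{m-k}B_n)^{-1}=O_p(1)$, and for every $K$,
$$\lim_{\delta\to0}\limsup_{n\to\infty}P\{\lambda_{\min}(J_n(\delta))\le K\delta^2\log(1/\delta)\}=0.$$

This holds in cases (i)–(iii) of Corollary 2.1, as the proof of the corollary shows.

**Theorem 3.1.** *(i) If $E_{t-1}\,\mathrm{sgn}(\varepsilon_t)=0$ for all $t$, then $P(\theta_0\in\mathcal C_n)\ge1-\gamma$ for every $n$ and every $\theta_0\in\mathbb R^d$.*

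*(ii) Under Assumptions 2.1–2.5 and 3.1, $\ \sup_{\theta\in\mathcal C_n}\|B_n^{-1}(\theta-\theta_0)\|=O_p(1)$.*

## 4. Optimality and the limits of adaptation

We first confirm, by the standard two-point argument, that the oracle cannot improve on $B_n$. Let $\zeta$ collect $Y_0$ and any latent variables. Let the $\eta_t$ be i.i.d. and independent of $\zeta$, with a density of finite Fisher information for location. Let $\sigma_t$ be a function of $(\zeta,y_1,\dots,y_{t-1})$. Write $P_\theta$ for the law of $(\zeta,y_1,\dots,y_n)$ when this function is held fixed and the coefficient is $\theta$.

**Theorem 4.1.** *Suppose $B_n'I_nB_n=O_p(1)$ under $P_{\theta_0}$. There is $c>0$ such that, for large $n$ and all $\|v\|\le c$, the total variation distance between $P_{\theta_0}$ and $P_{\theta_0+B_nv}$ is at most $1/2$.*

Thus knowledge of the volatility and of the innovation density gives no faster rate, locally uniformly, in any direction. The next theorem shows that neither the condition on $\phi_{p0}$ nor Assumption 2.3 can be dropped from Theorem 2.1, whatever estimator is used.

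**Theorem 4.2.** *Consider the AR(1) model without intercept. In each case below, there are a sequence of volatility mechanisms and a constant $c>0$ with the following properties under both $\theta_0=\theta^*$ and $\theta_0=\theta^*+c/\sqrt n$.*

*(i) $\theta^*=0$, and Assumptions 2.2–2.5 hold with $B_n=n^{-5/8}$.*

*(ii) $\theta^*=1/2$, and Assumptions 2.1, 2.2, 2.4 and 2.5 hold with $B_n=n^{-5/8}$.*

*In both cases, for large $n$, every estimator $T_n$ based on $Y_0,y_1,\dots,y_n$ satisfies*
$$\max_{\theta\in\{\theta^*,\,\theta^*+c/\sqrt n\}}P_\theta\{|T_n-\theta|\ge c/(2\sqrt n)\}\ge1/4,$$
*whereas least squares weighted by the true volatility has error $O_p(n^{-5/8})$.*

*Remark 3.* Part (i) shows that an unnecessary lag can change the problem. When $\phi_{p0}=0$, an informative regressor may disappear after one date, before the noise level can be measured. Theorem 3.1(i) remains valid in that case.

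## 5. Concluding remarks

For an autoregression of correctly specified order, ignorance of the volatility costs nothing in rate under two short-range conditions. A fixed window of past observations supplies adequate weights for light or heavy tails and for stable, unit or explosive roots.

These results concern rates. They do not give an optimal constant, and in finite variance models the adaptive LADE of Zhu (2019) may be more efficient. We have not computed $B_n$ for GARCH models in which $Y_{t-1}/\sigma_t$ has infinite variance; Theorem 2.1 applies to those satisfying Assumptions 2.1–2.4 whenever such a normalization exists. We also do not know whether another estimator could dispense with Assumption 2.4.

## Appendix A. Proofs of theorems

Write (1.1) as $Y_t=AY_{t-1}+\varepsilon_t\iota$. Here $\iota$ is the unit vector in the position of $y_t$, and $A$ is the companion matrix, so $|\det A|=|\phi_{p0}|$. Put
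$$X_t=B_n'Y_t,\qquad A_n=B_n'A(B_n')^{-1},\qquad\iota_n=B_n'\iota,$$
so that
$$X_t=A_nX_{t-1}+\varepsilon_t\iota_n.\tag{A.1}$$
The variables
$$z_t=X_{t-1}/\sigma_t,\qquad x_t=X_{t-1}/\widehat w_t,\qquad\tau_t=\sigma_t/\widehat w_t$$
are $\mathcal F_{t-1}$-measurable. The last two are defined for $t>k$, since $\widehat w_t>0$ a.s. by Lemma B.2. Assumption 2.5 gives $\sum\|z_t\|^2=O_p(1)$.

For $u\ne0$, the identity of Knight (1998) reads
$$\rho(u,b):=|u-b|-|u|=-b\,\mathrm{sgn}\,u+2(b\,\mathrm{sgn}\,u-|u|)_+.\tag{A.2}$$
Call an event depending on $n$ and $\delta$ *typical* if $\lim_{\delta\to0}\liminf_nP(\text{event})=1$.

The next four propositions hold under Assumptions 2.1–2.5 and are proved in Appendix B. Their constants do not depend on $\delta$.

**Proposition A.1.** *The sequences $\|A_n\|$, $\|A_n^{-1}\|$ and $\sqrt n\|\iota_n\|$ are bounded.*

**Proposition A.2.** *We have $\sum\|x_t\|^2=O_p(1)$. Moreover, for every $\epsilon>0$,*
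$$\lim_{T\to\infty}\limsup_nP\Big(\sum\|x_t\|^21\{\tau_t>T\}>\epsilon\Big)=0.\tag{A.3}$$

**Proposition A.3.** *(i) For nonrandom $\mathcal T\subset\{1,\dots,n-k\}$, it is typical that, for all unit vectors $v$,*
$$\sum_{t\in\mathcal T}(v'x_{t+k}^{[\delta]})^2\ge c\sum_{t\in\mathcal T}(v'A_n^kz_t^{[\delta]})^2-C\delta^2\log(1/\delta).$$
*(ii) If $l\le n$ is nonrandom and $(B_n'I_{l-k}B_n)^{-1}=O_p(1)$, then $(\sum_{k<t\le l}x_tx_t')^{-1}=O_p(1)$.*

**Proposition A.4.** *Let $w_t\in[\widehat w_t,\infty]$ be $\mathcal F_{t-1}$-measurable, possibly depending on $\delta$. Suppose $h_t=X_{t-1}/w_t$ satisfies $\|h_t\|\le\delta$. There is $r_0(\delta)<\infty$ such that, typically, for all unit $v$ and all $r\ge r_0(\delta)$,*
$$\frac1r\sum_t\frac{\rho(\varepsilon_t,rv'X_{t-1})}{w_t}\ge\frac c\delta\sum_t(v'h_t)^2-C\delta\log(1/\delta).$$

**Proof of Theorem 2.1.** The function $G(v)=\sum_t\rho(\varepsilon_t,v'X_{t-1})/\widehat w_t$ is convex, vanishes at $0$, and is minimized at $B_n^{-1}(\widehat\theta_n-\theta_0)$. Fix $\epsilon>0$. By Propositions A.2 and A.3(ii), there are $\lambda,K>0$ such that, for large $n$, with probability at least $1-\epsilon$,
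$$\sum x_tx_t'\ge\lambda\,\mathrm{Id},\qquad\sum\|x_t\|^2\le K^2.$$
Apply Proposition A.4 with $w_t=\widehat w_t$ when $\|x_t\|\le\delta$, and $w_t=\infty$ otherwise. Fix $\delta$ so small that its conclusion has probability at least $1-\epsilon$ for large $n$, that $c/\delta\ge1/K$, and that $C\delta\log(1/\delta)\le\lambda/(2K)$.

For the dates with $\|x_t\|>\delta$ and any unit $v$,
$$\frac{\rho(\varepsilon_t,rv'X_{t-1})}{r\widehat w_t}\ge|v'x_t|-\frac{2\tau_t|\eta_t|}r\ge\frac{(v'x_t)^2}K-\frac{2\tau_t|\eta_t|}r.$$
There are $O_p(1)$ such dates. The maximum of $\tau_t$ over them is $O_p(1)$ by (A.3). They are selected predictably, so the maximum of $|\eta_t|$ over them is $O_p(1)$ by Lemma B.3(i). Hence the sum $R_n$ of $\tau_t|\eta_t|$ over these dates is $O_p(1)$.

Adding the two groups of dates gives, for $r\ge r_0(\delta)$,
$$\inf_{\|v\|=1}G(rv)/r\ge\lambda/(2K)-2R_n/r.$$
For $r$ large, this holds with a positive right side with probability at least $1-3\epsilon$. By convexity, every minimizer then has norm less than $r$. ∎

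**Proof of Corollary 2.1.** In (i)–(iii) we prove the lower bounds on each half of the sample, which also gives Assumption 3.1. The vectors $\iota,A\iota,\dots,A^{p-1}\iota$ form a basis for the slope coordinates.

(i) The upper bound is Markov's inequality. The family $\{Y_t\}$ is tight. Fix $K$ and a unit vector $v$ with intercept part $v_0$ and slope part $v_\phi$. Condition on $\mathcal F_{t-p-1}$, and suppose that $\sigma_{t-p}+\|Y_{t-p-1}\|\le K$.

For some $K'$, with probability at least $3/4$ we have $\sigma_t+\|Y_{t-1}\|\le K'$, and then $|v'Y_{t-1}|\ge|v_0|-K'\|v_\phi\|$. Also, $p$ applications of Lemma B.1 give, with probability at least $3/4$,
$$|v'Y_{t-1}|\ge c\sum_{j<p}|v'A^j\iota|\ge c\|v_\phi\|.$$
So, with conditional probability at least $1/2$, $Y_{t-1}/\sigma_t$ is bounded and $|v'Y_{t-1}|/\sigma_t\ge c(K)$.

For large $K$, most dates satisfy the condition with probability close to one. Lemma B.3(ii) and a finite net of vectors $v$ show that bounded terms alone give each half of $I_n$ a smallest eigenvalue of order $n$. These terms are not clipped when $n$ is large.

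(ii) Stability gives $\sum y_t^2\le C(n+\sum\eta_t^2)=O_p(a_n^2)$, which is the upper bound. It also makes $\{Y_t\}$ tight. Since $\sqrt n/a_n\to0$, the dates with $\|Y_{t-1}\|\le K$ contribute to $\sum z_t^{[\delta]}z_t^{[\delta]\prime}$ a matrix whose intercept entry is at least $c$ and whose other entries are $o(1)$. This holds with probability close to one for large $K$.

The number $N_\delta$ of dates $s$ in one half with $|\eta_s|>\delta a_n$ is asymptotically Poisson with mean $\delta^{-\alpha}/2$. With probability tending to one, these dates are more than $2k$ from each other and from the ends of the half. Since $\eta_s$ is independent of the past and of later innovations, $Y_{s-1}$ and the next $p$ innovations are $O_p(1)$ at these dates. Therefore
$$z_{s+i}=\varepsilon_sA^{i-1}\iota/(a_n\sigma_{s+i})+o_p(1),\qquad i=1,\dots,p.$$
The clipped sum over the half thus has smallest eigenvalue at least $c\min(1,\delta^2N_\delta)-o_p(1)$. Both lower bounds follow.

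(iii) By the stable functional limit theorem, $y_{\lfloor nu\rfloor}/a_n$ converges to $\int_0^ug\,dS$, where $S$ is a symmetric stable process. The squared limit has a finite positive integral over each half of $[0,1]$. Also $\max|z_t|=O_p(n^{-1/2})$, so clipping is inactive with probability tending to one.

(iv) The variables $\phi_{10}^{-t}y_t=y_0+\sum_{s\le t}\phi_{10}^{-s}g(s/n)\eta_s$ are bounded, uniformly in $t$ and $n$, by a finite random variable. Their densities are uniformly bounded because of the first summand. These facts give the upper and lower bounds, respectively. ∎

**Proof of Theorem 3.1.** (i) Condition on $\mathcal F_m$, with $M_0$ invertible, and write $S_j=S_j(\theta_0)$. By Hoeffding's lemma, $\exp(\lambda'S_j-\lambda'M_j\lambda/2)$ has conditional expectation at most one for every $\lambda\in\mathbb R^d$. Integrating over $\lambda\sim N(0,V_j^{-1})$ gives
$$E_m\Big[\det(\mathrm{Id}+V_j^{-1}M_j)^{-1/2}\exp\{S_j'(V_j+M_j)^{-1}S_j/2\}\Big]\le1.$$
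So the $j$-th inequality in (3.1) fails at $\theta_0$ with probability at most $\gamma/\{j(j+1)\}$. These probabilities sum to $\gamma$.

(ii) By Propositions A.2 and A.3(ii), the event
$$\mathcal E=\{K^{-2}\mathrm{Id}\le B_n'M_0B_n\le K^2\mathrm{Id}\}\in\mathcal F_m$$
has probability close to one for large $K$. Fix such a $K\ge1$ and let $\delta=K2^{-j}$. Take $w_t=w_{jt}$ for $t>m$ on $\mathcal E$, and $w_t=\infty$ otherwise. On $\mathcal E$, for $t>m$,
$$\|h_t\|\le\delta,\qquad|v'h_t|\ge K^{-2}|v'x_t^{[\delta]}|.$$
Let $q(v)=\sum(v'h_t)^2=v'B_n'M_jB_nv$. Take any $K_1$. By Propositions A.1 and A.3(i) and Assumption 3.1, typically on $\mathcal E$,
$$\min_{\|v\|=1}q(v)\ge K_1\delta^2\log(1/\delta).\tag{A.4}$$

Let $\theta=\theta_0+rB_nv$ with $\|v\|=1$ and $r\ge r_0(\delta)$. Convexity gives $\rho(u,b)\le-b\,\mathrm{sgn}(u-b)$. For large $K_1$, Proposition A.4 and (A.4) therefore give
$$-v'B_n'S_j(\theta)\ge cq(v)/\delta.$$
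Since $v'B_n'V_jB_nv\le\delta^2$, the Cauchy–Schwarz inequality bounds the left side of (3.1) below by
$$\frac{c\,q(v)^2}{\delta^2\{\delta^2+q(v)\}}\ge cK_1\log(1/\delta).$$
The right side of (3.1) is at most
$$d\log\Big(1+K^4\delta^{-2}\sum\|x_t\|^2\Big)+2\log\{j(j+1)/\gamma\},$$
which is typically at most $C\log(1/\delta)$. Choose $K_1$ large and then $j$ large. With probability close to one, all these $\theta$ are excluded from $\mathcal C_n$. ∎

The last two proofs use two standard facts about the Hellinger affinity. First, a density with Fisher information $\mathcal I$ and its shift by $b$ have affinity at least $1-\mathcal Ib^2/8$. Second, suppose two processes have one-step affinities $1-u_t$ with $\sum u_t\le u<1$ on every path. By backward induction their laws have affinity at least $1-u$, and hence total variation distance at most $\sqrt{2u}$.

**Proof of Theorem 4.1.** Choose $K$ with $P_{\theta_0}(\sum\|z_t\|^2>K)\le1/4$ for large $n$. Let $Q$ be the law that uses $\theta_0+B_nv$ at date $t$ if $\sum_{s\le t}\|z_s\|^2\le K$, and uses $\theta_0$ otherwise. The distance $\Delta$ between $Q$ and $P_{\theta_0}$ is at most $\|v\|\sqrt{\mathcal IK}/2$.

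The laws $Q$ and $P_{\theta_0+B_nv}$ agree on $\{\sum\|z_t\|^2\le K\}$, so their distance is at most $1/4+\Delta$. Take $c$ small enough that $\Delta\le1/8$. ∎

**Proof of Theorem 4.2.** Let the $\eta_t$ be i.i.d. with density $f(x)=\cos^2(\pi x/64)/32$ on $[-32,32]$. Its Fisher information $\mathcal I$ is finite. Since $f\le1/32$,
$$\sup_bE|\eta_t+b|^{-1/2}\le1/2.\tag{A.5}$$
Put $N=\sqrt n$, $q=N^{-3/2}$ and $y_0=0$. Let the $\zeta_t$ be i.i.d. Bernoulli($q$), independent of the innovations. Set $\sigma_t=1$ if $\zeta_{t-1}=1$, and $\sigma_t=s(y_{t-1})$ otherwise, where
$$s(y)=\min(1+|y|,N)\ \text{ in case (i)},\qquad s(y)=N\ \text{ in case (ii)}.$$
For $c\le1$ and large $n$, the coefficient is at most $3/4$. Hence $|y_t|\le128N$ and $|y_t|\le128s(y_t)$.

*The assumptions.* In case (i), let $\mathcal F_t$ be generated by the $\eta$'s and $\zeta$'s up to date $t$. Then $1\le\sigma_{t+1}\le129+|\varepsilon_t|$. This gives Assumption 2.3, and Assumption 2.4(ii) with $b_{t,j}=1$. In case (ii), put all the $\zeta$'s in $\mathcal F_0$. Then Assumption 2.4(ii) holds with $b_{t,j}=\sigma_{t+j}$. Assumption 2.2 is clear in both cases.

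*The oracle rate.* We have $EI_n\le C(n+nqN^2)\le Cn^{5/4}$. By (A.5), the numbers $e_t=E(N/|y_t|)^{1/2}$ satisfy
$$e_1\le N^{1/2},\qquad e_t\le(qN^{1/2}+1+e_{t-1})/2.$$
Their average is therefore bounded. With probability at least $1-CK^{-1/2}$, at least $n/2$ dates $t\le n-k$ have $|y_{t-1}|>N/K$.

The variable $\zeta_{t-1}$ is independent of $y_{t-1}$ and all earlier variables. By Lemma B.3(ii), outside a further event of vanishing probability, at least $nq/8$ of these dates have $\zeta_{t-1}=1$. Then $I_{n-k}\ge n^{5/4}/(8K^2)$, which proves Assumption 2.5.

Weighted least squares has error $I_n^{-1}\sum y_{t-1}\eta_t/\sigma_t$. The sum has second moment at most $Cn^{5/4}$, so the error is $O_p(n^{-5/8})$.

*The observed experiment.* Given the past observations, $\varepsilon_t$ has density
$$h(x)=(1-q)f(x/s)/s+qf(x),\qquad s=s(y_{t-1})\in[1,N].$$
Its Fisher information is at most $2\mathcal I/s^2+2q^2\int f'^2/h$. If $s\ge2$, then $h\ge c/s$ on the support of $f$, so the second term is at most $Cq^2s\le C/s^2$. If $s<2$, that term is at most $2q\mathcal I\le C/s^2$.

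The two coefficients shift this density by $cy_{t-1}/\sqrt n$. Each one-step affinity is thus at least $1-Cc^2/n$. For small $c$, the two laws of the observations are within total variation distance $1/2$, which gives the stated bound. ∎

## Appendix B. Some technical lemmas

**Lemma B.1.** *Under Assumption 2.2, for $\mathcal F_{t-1}$-measurable $a,b$ and any $x>0$,*
$$P_{t-1}\{|a+b\varepsilon_t|<x(|a|+|b|\sigma_t)\}\le4Lx.$$
*Also, $P_{t-1}(0<\pm\eta_t<x)\ge x/L^2$ for $0<x\le1$.*

*Proof.* We may assume $b\ne0$ and $x\le1/2$. The first event is $|\eta_t-u|<x(1+|u|)$, where $u=-a/(b\sigma_t)$. On this interval $f_t\le2L/(1+|u|)$. The second claim follows from the lower bound on $f_t$. ∎

The next lemma shows that a short local fit is unlikely to be good by accident. Its first step is a quantitative form of the classical fact that two short linear recurrences agreeing on enough terms continue to agree (Massey, 1969).

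**Lemma B.2.** *Let Assumptions 2.1 and 2.2 hold. For $s\ge p+2$ there are $\mathcal F_{s-1}$-measurable variables $m_s$ such that, with $D_s=|\varepsilon_s-m_s|$,*
$$cD_s\le\widehat w_t\le\sum_{i=1}^k|\varepsilon_{t-i}|\qquad\text{for }t-k+p+1\le s<t.\tag{B.1}$$
*In particular $\widehat w_t>0$ a.s. Moreover, $\xi_t=\max_{1\le i\le4}|\varepsilon_{t-i}|/\widehat w_t$ satisfies $E\xi_t^{5/2}\le C$.*

*Proof.* Let $\mathsf L$ be the lag operator, and let $\phi$ and $\tilde\phi$ be the AR polynomials of $\theta,\tilde\theta\in\Theta$. Then
$$(1-\mathsf L)\tilde\phi(\mathsf L)\varepsilon_s(\theta)=(1-\mathsf L)\tilde\phi(\mathsf L)\phi(\mathsf L)y_s=(1-\mathsf L)\phi(\mathsf L)\varepsilon_s(\tilde\theta).$$
The two outer polynomials have constant term one and coefficients bounded by $1+R$. Hence
$$|\varepsilon_s(\theta)-\varepsilon_s(\tilde\theta)|\le(1+R)\sum_{i=1}^{p+1}\{|\varepsilon_{s-i}(\theta)|+|\varepsilon_{s-i}(\tilde\theta)|\}.\tag{B.2}$$

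Let $\tilde\theta_s$ be a measurable minimizer of $\sum_{i=1}^{p+1}|\varepsilon_{s-i}(\cdot)|$ over $\Theta$, and put $m_s=(\tilde\theta_s-\theta_0)'Y_{s-1}$. In (B.2), let $\theta$ attain $\widehat w_t$ and let $\tilde\theta=\tilde\theta_s$. Both sums on the right are at most $\widehat w_t$, which gives the lower bound in (B.1). The upper bound holds because $\theta_0\in\Theta$. Taking $\tilde\theta=\theta_0$ instead gives, for the same range of $s$,
$$|\varepsilon_s|\le C\Big(\widehat w_t+\sum_{i=1}^{p+1}|\varepsilon_{s-i}|\Big).\tag{B.3}$$

Form three consecutive blocks of $p+1$ dates, starting at $t-k+p+1$. Since $k\ge4p+6$, they end before $t$, and the third starts no later than $t-4$. Let $x\ge2$. If $|\varepsilon_s|\le xD_s$ throughout one block, then $|\varepsilon_s|\le Cx\widehat w_t$ on that block. By (B.3), the same bound, with a larger $C$, holds at all later dates $s<t$. Thus $\xi_t\le Cx$.

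Now $|\varepsilon_s|>xD_s$ implies $D_s<|m_s|/(x-1)$. By Lemma B.1 this has conditional probability at most $C/x$. All three blocks fail with probability at most $C/x^3$, which gives the moment bound. ∎

**Lemma B.3.** *Fix $j\ge1$, and let $V_t\ge0$ be $\mathcal F_{t+j-1}$-measurable. For $a,b,x>0$:*

*(i) $P(\sum V_t>a,\ \sum E_{t-1}V_t\le b)\le j^2b/a$.*

*(ii) If $V_t\le b$ for all $t$, then $P(\sum V_t\le\frac12\sum E_{t-1}V_t-jbx)\le je^{-x}$.*

*(iii) For predictable vectors $h_t$, $P(\|\sum h_t\,\mathrm{sgn}\,\eta_t\|>a,\ \sum\|h_t\|^2\le b)\le b/a^2$.*

*In particular, for uniformly bounded $V_t$, $\sum V_t=O_p(1)$ if and only if $\sum E_{t-1}V_t=O_p(1)$.*

*Proof.* These are standard inequalities. Splitting the dates into residue classes modulo $j$ reduces (i) and (ii) to $j=1$. For (i) and (iii), stop before the predictable sum exceeds $b$ and apply Markov's inequality. For (ii), the bound $E_{t-1}e^{-V_t/b}\le\exp\{-E_{t-1}V_t/(2b)\}$ gives an exponential supermartingale. ∎

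**Proof of Proposition A.1.** Let $v=v_n$ be nonrandom unit vectors, and put $q_t=(v'A_nz_t)^2+(v'\iota_n)^2$. By (A.1),
$$v'z_{t+1}=\frac{\sigma_t}{\sigma_{t+1}}\,(v'A_nz_t+v'\iota_n\eta_t).$$
Lemma B.1 and Assumption 2.3 give $c>0$ such that $\mathcal E_t=\{(v'z_{t+1})^2\ge cq_t\}$ has $P_{t-1}(\mathcal E_t)\ge3/4$.

Suppose that $\|A_n'v\|^2+n(v'\iota_n)^2\to\infty$ along a subsequence. By Assumption 2.5, $\sum_{t<n}q_t\to\infty$ in probability along it. Fix $b>0$, and let $\tilde q_t$ be the increments of $\min(b,\sum_{s\le t}q_s)$. They are predictable, so $E\sum\tilde q_t1\{\mathcal E_t^c\}\le b/4$. With probability at least $1/2-o(1)$, it follows that
$$\sum\|z_t\|^2\ge c\sum\tilde q_t1\{\mathcal E_t\}\ge cb/2.$$
Since $b$ is arbitrary, this contradicts Assumption 2.5. So $A_n$ and $\sqrt n\,\iota_n$ are bounded. Finally, $|\det A_n|=|\phi_{p0}|\ge1/L$, and Cramer's rule bounds $A_n^{-1}$. ∎

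**Proof of Proposition A.2.** For $p+2\le s\le n-2$, define
$$D_s^*=\max(D_s,D_{s+1},D_{s+2}),\qquad u_s=\frac{\|X_{s-1}\|}{D_s^*},\qquad U_s=n^{-1/2}+\sum_{j=0}^2\|z_{s+j}\|.$$
By (A.1), (B.1) and Proposition A.1,
$$\|x_t\|\le C(u_{t-4}+n^{-1/2}\xi_t).\tag{B.4}$$

*Step 1.* We show that
$$E_{s-1}\min(1,u_s^2)\le C\,E_{s-1}\min(1,U_s^2).\tag{B.5}$$
Condition on $\mathcal F_{s-1}$ and write $x=\|X_{s-1}\|$. We may assume $x>0$. Put $b_0=\sigma_s$. For $j=1,2$, put $b_j=\sigma_s/L^j$ under Assumption 2.4(i), and $b_j=b_{s,j}$ under Assumption 2.4(ii). Let
$$b=\min_jb_j,\qquad\pi(a)=\prod_{j=0}^2\min(1,a/b_j).$$
The conditional density of $\varepsilon_{s+j}$ is at most $L/b_j$. Successive conditioning gives
$$P_{s-1}(D_s^*\le a)\le C\pi(a)\qquad(a>0).\tag{B.6}$$
We claim also that
$$P_{s-1}(U_s\ge cx/a)\ge c\pi(a)\qquad(a\ge b).\tag{B.7}$$
Under Assumption 2.4(i), this is immediate from $U_s\ge x/\sigma_s$.

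Under Assumption 2.4(ii), let $j$ be the first index with $b_j\le a$, and let
$$\mathcal E=\{|\varepsilon_{s+i}|\le a\text{ for }0\le i<j\}.$$
For $i<j$ we have $a<b_i\le\sigma_{s+i}$, so each constraint implies $|\eta_{s+i}|\le1$. Given the earlier constraints, $\sigma_{s+i}\le3Lb_i$. Lemma B.1 gives
$$P_{s-1}(\mathcal E)\ge c\prod_{i<j}(a/b_i)\ge c\pi(a).$$
On $\mathcal E$ we have $\sigma_{s+j}\le3La$. Since $A_n^{-1}$ is bounded, we also have $x\le C(\|X_{s+j-1}\|+n^{-1/2}a)$ on $\mathcal E$. Thus $x/a\le CU_s$, which proves (B.7).

By (B.6),
$$E_{s-1}\min(1,u_s^2)=\int_x^\infty\frac{2x^2}{a^3}P_{s-1}(D_s^*\le a)\,da\le C\int_x^\infty\frac{x^2}{a^3}\pi(a)\,da.$$
By (B.7), the part with $a\ge\max(x,b)$ is at most
$$C\int_0^1wP_{s-1}(U_s\ge cw)\,dw\le CE_{s-1}\min(1,U_s^2).$$
If $x<b$, there remains the range $x<a<b$, where $\pi(a)=\pi(b)a^3/b^3$. It contributes at most $C\pi(b)x^2/b^2$. This has the same bound, by (B.7) at $a=b$. So (B.5) holds.

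*Step 2.* Since $\sum U_s^2=O_p(1)$, Lemma B.3 and (B.5) give $\sum\min(1,u_s^2)=O_p(1)$. By (B.1),
$$\tau_t\le C\,\frac{\sigma_t}{\sigma_{t-1}}\,\frac{\sigma_{t-1}}{D_{t-1}}.$$
Assumption 2.3 and Lemma B.1 therefore give $P_{t-2}(\tau_t>T)\le\tilde\omega(T)$, for a nonrandom function $\tilde\omega$ tending to zero.

The variable $u_{t-4}$ is $\mathcal F_{t-2}$-measurable. By Lemma B.3(i), the sum $\sum\min(1,u_{t-4}^2)1\{\tau_t>T\}$ tends to zero in the sense of (A.3). When this sum is less than one, the truncation has no effect. By Hölder's inequality and Lemma B.2,
$$E\Big[n^{-1}\sum\xi_t^21\{\tau_t>T\}\Big]\le C\tilde\omega(T)^{1/5}.$$
Now (B.4) gives (A.3). On the dates with $\tau_t\le T$, we have $\|x_t\|\le T\|z_t\|$. Hence $\sum\|x_t\|^2=O_p(1)$. ∎

**Proof of Proposition A.3.** Put $Q_t=\sum_{j=0}^{k-1}|\varepsilon_{t+j}|/\sigma_t$. By Assumptions 2.2 and 2.3, $P_{t-1}(Q_t>x)$ has a nonrandom bound that tends to zero as $x\to\infty$. By (B.1), (A.1) and Proposition A.1,
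$$\widehat w_{t+k}\le\sigma_tQ_t,\qquad\|X_{t+k-1}-A_n^kX_{t-1}\|\le Cn^{-1/2}\sigma_tQ_t.\tag{B.8}$$

(i) Fix a unit vector $v$. The variables $H_j=v'A_n^{k-j}X_{t+j-1}$ satisfy
$$H_{j+1}=H_j+v'A_n^{k-j-1}\iota_n\,\varepsilon_{t+j},\qquad 0\le j<k.$$
Apply Lemma B.1 at each of these $k$ steps. With $P_{t-1}$-probability at least $1/2$, both $Q_t\le C$ and
$$|v'X_{t+k-1}|\ge c|v'A_n^kX_{t-1}|.$$
On that event, once $n^{-1/2}\le\delta$, (B.8) gives
$$\max(\widehat w_{t+k},\|X_{t+k-1}\|/\delta)\le C\max(\sigma_t,\|X_{t-1}\|/\delta).$$
Consequently,
$$E_{t-1}(v'x_{t+k}^{[\delta]})^2\ge c(v'A_n^kz_t^{[\delta]})^2.$$

Apply Lemma B.3(ii), with $b=\delta^2$ and $x=(3d+1)\log(1/\delta)$, at each point of a $\delta^3$-net of the unit sphere with at most $C\delta^{-3d}$ points. The desired inequality holds on the net outside an event of probability at most $C\delta$. Typically $\sum\|x_t\|^2+\sum\|z_t\|^2\le1/\delta$, and then passing from the net to the sphere costs at most $C\delta^2$.

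(ii) Fix $\epsilon>0$. By Proposition A.1, there is $\lambda>0$ such that, with probability at least $1-\epsilon$ for large $n$,
$$\sum_{t\le l-k}(v'A_n^kz_t)^2\ge2\lambda\quad\text{for all unit }v.$$
Fix $\delta$ so small that (i) holds for $\mathcal T=\{1,\dots,l-k\}$ with probability at least $1-\epsilon$, with remainder at most $c\lambda/2$. If the dates with $\|z_t\|\le\delta$ contribute at least $\lambda$ for a given $v$, then (i) gives $\sum_{t\le l}(v'x_t)^2\ge c\lambda/2$.

Otherwise the dates with $\|z_t\|>\delta$ contribute at least $\lambda$. There are $O_p(1)$ such dates, and they are selected predictably. By Lemma B.3(i), the maximum $Q^*$ of $Q_t$ over them is $O_p(1)$. By (B.8),
$$|v'A_n^kz_t|\le Q_t\big(|v'x_{t+k}|+Cn^{-1/2}\big).$$
Squaring and summing over these dates gives
$$\lambda\le2(Q^*)^2\sum_{t\le l}(v'x_t)^2+o_p(1),$$
with a remainder that does not depend on $v$. The two cases together prove (ii). ∎

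**Proof of Proposition A.4.** By (A.3), choose $T=T(\delta)$ such that, for large $n$,
$$P\Big(\sum\|x_t\|^21\{\tau_t>T\}>\delta^4\Big)\le\delta.$$
Let $r_0=T/\delta$. The $t$-th term to be bounded is $\rho(\sigma_t\eta_t/(rw_t),v'h_t)$.

If $\tau_t>T$, this term is at least $-v'h_t\,\mathrm{sgn}\,\eta_t$. By Lemma B.3(iii), the sum over these dates is typically at least $-\delta$, simultaneously for all unit $v$. These dates typically add at most $\delta^3$ to $\delta^{-1}\sum(v'h_t)^2$. We may therefore restrict all remaining sums to $\tau_t\le T$.

On those dates $\sigma_t/(rw_t)\le\delta$. By (A.2), the $t$-th term is at least
$$W_t(v)=\rho(\delta\eta_t,v'h_t).$$
Write $b_t=v'h_t$ and $\lambda=1/(L^2\delta)$. We have $|W_t(v)|\le|b_t|\le\delta$. The median restriction and Lemma B.1 give
$$E_{t-1}W_t(v)=2\int_0^{|b_t|}P_{t-1}\{0<\delta\eta_t\,\mathrm{sgn}\,b_t<u\}\,du\ge\lambda b_t^2.$$
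By Hoeffding's lemma, $E_{t-1}e^{-\lambda W_t(v)}\le e^{-\lambda^2b_t^2/2}$. For each fixed $v$, with probability at least $1-e^{-x}$, we thus have
$$\sum W_t(v)\ge\frac\lambda2\sum(v'h_t)^2-\frac x\lambda.\tag{B.9}$$
Take $x=(3d+1)\log(1/\delta)$. Then (B.9) typically holds throughout a $\delta^3$-net of the sphere.

By (A.2), the Lipschitz constant of $v\mapsto\sum W_t(v)$ on the unit ball is at most
$$\Big\|\sum h_t\,\mathrm{sgn}\,\eta_t\Big\|+2\sum\|h_t\|\,1\{\delta|\eta_t|\le\|h_t\|\}.$$
The conditional means in the last sum total at most $2L\delta^{-1}\sum\|h_t\|^2$. Typically $\sum\|h_t\|^2\le\sum\|x_t\|^2\le\delta^{-1/2}$. By Lemma B.3(i) and (iii), the Lipschitz constant is then typically at most $C\delta^{-2}$. The quadratic term in (B.9) has the same Lipschitz bound.

Passing from the net to the sphere therefore costs at most $C\delta$, which completes the proof. ∎
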